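\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{An Elementary Proof of Conditional Kernel Recovery\\
for Generalized Langevin Equations under L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the conditional $L^2$ error bound
of Yang, Gao and Chen for the memory kernel of a generalized Langevin
equation with Brownian and stable forcing. In the presence of jumps, their
proof combines the sharp form of Bernstein's inequality, a covering of the
sphere and a union bound. We replace all three by one integral over a ball,
estimated with $1+y\le\exp y\le1+y+\frac54y^2$, where the upper bound is
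used only for $|y|\le2$. The hypotheses, the constants and the uniformity
in the regularization parameter are unchanged.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 45D05, 60E15, 60H10, 65R32.

\noindent\textbf{Key words:} generalized Langevin equation; memory kernel;
RKHS regularization; exponential moment; finite-sample bound.

\section{Introduction}
\label{sec:introduction}

In a generalized Langevin equation (GLE), the drift contains the
convolution of the past velocity with a memory kernel. Yang, Gao and
Chen~\cite{ygc} estimate this kernel from repeated short increments that
share a velocity history. The averaged increments give a first-kind
Volterra equation, which they solve with the RKHS regularization of Lu,
Lang and An~\cite{lla}. Their main result~\cite[Theorem~3.1]{ygc} bounds
the $L^2$ error for all regularization parameters at once. We know of no
proof of it other than theirs.

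The difficulty lies in bounding the norm of the sampling error projected
onto the range of the design matrix, when jumps are present. In~\cite{ygc},
Bernstein's inequality is applied to each direction in a net of the sphere,
and the estimates are joined by a union bound; see~\cite{blm,vershynin} for
these tools. Baraud~\cite{baraud} obtained related bounds for projections
by chaining.

A known alternative is to average over directions. Hsu, Kakade and
Zhang~\cite{hkz} average the moment generating function against a Gaussian
law. Liu, Power and Chen~\cite{lpc}, following Altschuler and
Talwar~\cite{at}, average it over a sphere, and Bahmani~\cite{bahmani}
averages polynomial moments. Closest to our argument are the PAC-Bayesian
proofs of Chugg, Wang and Ramdas~\cite[Section~2.3]{cwr}, who build on
Catoni and Giulini~\cite{cg}, and of Ziemann~\cite{ziemann}. They use
uniform laws on balls and on nested ellipsoids, respectively. The idea of
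comparing an average over a convex body with an average over a smaller copy
inside it is therefore not ours. It also appears in the analysis of
universal portfolios by Blum and Kalai~\cite{bk}.

Our contribution is to reduce the proof of the recovery theorem to two
elementary estimates.

\begin{itemize}
\item The passage from single directions to the norm takes one line. It
uses $1+y\le\exp y$ and an inclusion of balls, with no net, union bound,
relative entropy or special function.

\item This passage loses a factor $5/4$, while the theorem allows a factor
$2$. The margin lets a quadratic bound on $\exp y$ replace Bernstein's
inequality without increasing any constant.
\end{itemize}

Section~\ref{sec:preliminaries} recalls the model and the estimator.
Section~\ref{sec:argument} states the moment estimate and the recovery
theorem. Section~\ref{sec:comparison} compares the argument with earlier
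ones, and Section~\ref{sec:conclusions} concludes. The proofs are in
Appendix~\ref{app:proofs}; they invoke no result from the works cited.

\section{Preliminaries}
\label{sec:preliminaries}

This section fixes the setting of~\cite{ygc} and defines the quantities in
the error bound.

\subsection{Model formulation and observation data}

The velocity follows
\begin{equation}
\mathrm dv_t=\Big[F(v_t)-\int_0^t\gamma(t-s)v_s\dd s\Big]\mathrm dt
+\sigma(v_t)\dd W_t+\kappa\dd L_t^{(\alpha)},\qquad 0\le t\le T,
\end{equation}
where $F$ is known, $\gamma\in L^2(0,T)$ is unknown, $W$ is a Brownian
motion, $L^{(\alpha)}$ is an independent symmetric $\alpha$-stable motion,
and $\kappa\ge0$. A reference path $v$ takes the values $v_l$ at the grid
points $t_l=lh$. At each interior point, $l=1,\dots,\ell$, one observes $M$
replicas $\Delta v_{l,1},\dots,\Delta v_{l,M}$ of the next increment.

All probabilities and expectations below are conditional on the reference
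histories, so $v$ is deterministic. Replicas with the same index $l$ have
the same law. For a threshold $\varepsilon>0$ fixed in advance, put
\begin{equation}
Y_{l,m}=
\begin{cases}
\Delta v_{l,m},&\kappa=0,\\
\Delta v_{l,m}\mathbf 1_{\{|\Delta v_{l,m}|<\varepsilon\}},&\kappa>0,
\end{cases}
\qquad
m_{1,l}=\frac{\E Y_{l,1}}h,\qquad
\overline V_1=\max_l\frac{\operatorname{Var}Y_{l,1}}h .
\end{equation}

\subsection{Regularized kernel estimator}

Let $\bm\phi=(\phi_1,\dots,\phi_N)^\top$ consist of linearly independent
continuous functions on $[0,T]$. The response vector and design matrix are
\begin{equation}
\widehat y_l=F(v_l)-\frac1{Mh}\sum_{m=1}^MY_{l,m},\qquad
\Phi_{lk}=h\sum_{j=0}^{l-1}\phi_k(t_l-t_j)v_j .
\end{equation}
For $\lambda>0$, the estimator is
$\widehat\gamma_\lambda=\bm\phi^\top\widehat{\bm c}_\lambda$, where
$\widehat{\bm c}_\lambda$ is the solution of least Euclidean norm of
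\begin{equation}
\big[\bm\Phi^\top\bm\Phi+\lambda(\bm\Phi^\top\bm\Phi)^\dagger\big]\bm c
=\bm\Phi^\top\widehat{\bm y},
\label{eq:normal}
\end{equation}
and $\dagger$ is the Moore--Penrose inverse.

\subsection{Deterministic error terms}

Write $\gamma_N=\bm\phi^\top\bm c_N$ for the $L^2$ projection of $\gamma$
onto the span of the $\phi_k$, and $\eta_N=\|\gamma-\gamma_N\|_{L^2}$. The
Gram matrix $\bm G_N=\int_0^T\bm\phi\bm\phi^\top\dd t$ has largest
eigenvalue $g_N^+$. With $I_l(f)=\int_0^{t_l}f(t_l-s)v_s\dd s$ and
$b_l=F(v_l)-I_l(\gamma)$, set
\begin{equation}
\begin{gathered}
\beta_{1,h}=\max_l|m_{1,l}-b_l|,\qquad
q_{N,h}=\max_l|I_l(\gamma_N)-(\bm\Phi\bm c_N)_l|,\\
r_{N,h}=\beta_{1,h}+\|v\|_{L^2}\eta_N+q_{N,h}.
\end{gathered}
\end{equation}
The design matrix has rank $r\ge1$ and compact singular value decomposition
$\bm\Phi=\bm U_r\operatorname{diag}(s_i)\bm V_r^\top$. Define
\begin{equation}
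\begin{gathered}
\rho_{N,\lambda}=\max_{i\le r}\frac{s_i^3}{s_i^4+\lambda},\qquad
\bm R_\lambda=\bm I-\bm V_r\bm V_r^\top
+\bm V_r\operatorname{diag}\Big(\frac{\lambda}{s_i^4+\lambda}\Big)\bm V_r^\top,\\
\mathcal B_{N,\lambda}=\|\bm G_N^{1/2}\bm R_\lambda\bm c_N\|_2 .
\end{gathered}
\end{equation}

\section{Error analysis}
\label{sec:argument}

This section bounds two moments of the projected sampling error and then
states the recovery theorem. Each case of the theorem follows from one of
these moments by Markov's inequality.

\paragraph{Projected sampling error.}
Let $\bm P=\bm U_r\bm U_r^\top$ be the orthogonal projector onto
$\mathcal S=\operatorname{range}\bm\Phi$, and put
\begin{equation}
\bm e=\widehat{\bm y}-\E\widehat{\bm y},\qquad
\tau=\sqrt{\overline V_1/(Mh)} .
\end{equation}

\begin{proposition}[Projected moments]
\label{prop:moments}
If all replicas are independent and $\overline V_1<\infty$, then
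$\E\|\bm P\bm e\|_2^2\le r\tau^2$. If in addition $\kappa>0$, then
\begin{equation}
\E\exp\big(\theta\|\bm P\bm e\|_2\big)\le5^r\exp(2\tau^2\theta^2)
\qquad\text{for }0<\theta\le\frac{3Mh}{4\varepsilon}.
\label{eq:moment}
\end{equation}
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

\paragraph{Recovery of the kernel.}
The next statement is Theorem~3.1 of~\cite{ygc}.

\begin{theorem}[Yang, Gao and Chen]
\label{thm:recovery}
Assume that $v$ is c\`adl\`ag, that $\overline V_1<\infty$, and that all
replicas $\Delta v_{l,m}$ are independent given the reference histories.
Fix $0<\delta<1$, and let $x=r\log5+\log(2/\delta)$ and
\begin{equation}
\mathfrak z_\delta=
\begin{cases}
\displaystyle\sqrt{\frac{r\overline V_1}{Mh\delta}},&\kappa=0,\\[3mm]
\displaystyle2\sqrt{\frac{2\overline V_1x}{Mh}}+\frac{4\varepsilon x}{3Mh},
&\kappa>0.
\end{cases}
\end{equation}
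There is an event of conditional probability at least $1-\delta$ on which
\begin{equation}
\|\widehat\gamma_\lambda-\gamma\|_{L^2}
\le\eta_N+\sqrt{g_N^+}\,\rho_{N,\lambda}
\big(\mathfrak z_\delta+\sqrt\ell\,r_{N,h}\big)+\mathcal B_{N,\lambda}
\qquad\text{for all }\lambda>0.
\label{eq:recovery}
\end{equation}
In particular, the bound holds on this event for every data-dependent
choice $\widehat\lambda>0$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

For $\kappa>0$ the proof gives failure probability at most $\delta/2$. The
term $\log(2/\delta)$ in $x$ can thus be lowered to $\log(1/\delta)$ by the
same computation.

\section{Comparison with earlier arguments}
\label{sec:comparison}

The deterministic error decomposition and the Brownian case are already
short in~\cite{ygc}, and we follow that paper for both. The simplification
concerns the L\'evy case. Table~\ref{tab:comparison} lists the tools used
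there and in the closest proofs of norm concentration. The latter have
other aims, such as martingale dependence or sharper constants, and do not
treat kernel recovery.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.36\textwidth}p{0.33\textwidth}}
\toprule
Argument&From directions to the norm&Bound in one direction\\
\midrule
Covering~\cite{ygc}&
A net, its cardinality bound, the net-to-norm inequality, a union bound&
Bernstein's tail inequality in sharp form\\[1mm]
PAC-Bayes~\cite{cwr,ziemann}&
The variational formula for relative entropy, applied to uniform laws&
Bernstein-type bound on the moment generating function\\[1mm]
Spherical mean~\cite{lpc}&
An estimate for ratios of Bessel functions&
A sub-Gaussian hypothesis\\[1mm]
This paper&
An inclusion of balls, Eq.~\eqref{eq:ball}&
$\exp y\le1+y+\frac54y^2$ for $|y|\le2$\\
\bottomrule
\end{tabular}
\caption{Tools used to bound the norm of a random vector.}
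\label{tab:comparison}
\end{table}

In~\cite{ygc} the threshold $\mathfrak z_\delta$ is exactly twice the
Bernstein threshold for one direction, and the factor $2$ is spent on the
net. Written out in full, that proof needs a maximal separated set, a
packing estimate, an approximation step, the sub-gamma bound on the moment
generating function and the inversion of its Legendre transform. Here the
same factor $5^r$ is the volume ratio of two balls, and the radius grows
only by $5/4$. This enlargement and the coefficient of $y^2$ together cost
$(5/4)^3$ in the exponent, where $\mathfrak z_\delta$ permits $2$. The
constants of the theorem follow from $125<128$.

\section{Conclusions}
\label{sec:conclusions}

The recovery theorem of~\cite{ygc} follows, with its stated constants, from
a deterministic estimate and one application of Markov's inequality. The
Brownian case uses a second moment. The L\'evy case uses an exponential
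moment, obtained by integrating over a ball in the range of the design
matrix. As in the original statement, the design may be rank deficient and
the regularization parameter may depend on the data.

\appendix
\section{Proofs}
\label{app:proofs}

\paragraph{Bounds on the exponential.}
We use $1+y\le\exp y$ for all real $y$. For $|y|\le2$, the power series and
$\exp2<8$ give
\begin{equation}
\exp y-1-y\le y^2\sum_{k\ge2}\frac{2^{k-2}}{k!}
=\frac{\exp(2)-3}4\,y^2\le\frac54y^2 .
\label{eq:quadratic}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
We have $e_l=\sum_m\xi_{l,m}$, where the variables
$\xi_{l,m}=(\E Y_{l,m}-Y_{l,m})/(Mh)$ are independent and centered, with
$\sum_m\E\xi_{l,m}^2\le\tau^2$. Hence
\[
\E\|\bm P\bm e\|_2^2=\sum_lP_{ll}\,\E e_l^2
\le\tau^2\operatorname{tr}\bm P=r\tau^2 .
\]

Now let $\kappa>0$. Let $K=\{\bm a\in\mathcal S:\|\bm a\|_2\le\theta/4\}$,
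and write $|K|$ for its $r$-dimensional volume. For a given outcome, choose
a unit vector $\bm u\in\mathcal S$ with
$\bm u^\top\bm e=\|\bm P\bm e\|_2$. Since $K$ is symmetric and
$\theta\bm u+K\subset5K$,
\begin{equation}
\begin{aligned}
|K|\exp\big(\theta\|\bm P\bm e\|_2\big)
&=\int_K\exp(\theta\bm u^\top\bm e)\,(1+\bm a^\top\bm e)\dd\bm a\\
&\le\int_K\exp\big((\theta\bm u+\bm a)^\top\bm e\big)\dd\bm a
\le\int_{5K}\exp(\bm a^\top\bm e)\dd\bm a .
\end{aligned}
\label{eq:ball}
\end{equation}
The two ends of this inequality do not involve $\bm u$.

Fix $\bm a\in5K$. Truncation gives $|\xi_{l,m}|\le2\varepsilon/(Mh)$, so
$|a_l\xi_{l,m}|\le\frac54\theta\cdot\frac{2\varepsilon}{Mh}\le\frac{15}8<2$.
By independence and Eq.~\eqref{eq:quadratic},
\[
\E\exp(\bm a^\top\bm e)
\le\prod_{l,m}\Big(1+\tfrac54a_l^2\,\E\xi_{l,m}^2\Big)
\le\exp\Big(\tfrac54\tau^2\|\bm a\|_2^2\Big)
\le\exp(2\tau^2\theta^2),
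\]
because $\|\bm a\|_2\le\frac54\theta$ and $(5/4)^3<2$. Take expectations in
Eq.~\eqref{eq:ball}, exchange them with the integral by Tonelli's theorem,
and use $|5K|=5^r|K|$. This gives Eq.~\eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We first show that
$\mathbb P(\|\bm P\bm e\|_2>\mathfrak z_\delta)\le\delta$. For $\kappa=0$
we have $\mathfrak z_\delta^2=r\tau^2/\delta$, and this is Markov's
inequality for $\|\bm P\bm e\|_2^2$. (If $\tau=0$, then $\bm e=0$ almost
surely.) For $\kappa>0$, take
\[
\theta=\frac{x}{\tau\sqrt{2x}+4\varepsilon x/(3Mh)} .
\]
Then $0<\theta\le3Mh/(4\varepsilon)$ and $2\tau\theta\le\sqrt{2x}$, so
$\theta\mathfrak z_\delta=x+\theta\tau\sqrt{2x}\ge x+2\tau^2\theta^2$.
Markov's inequality and Eq.~\eqref{eq:moment} give
\[
\mathbb P(\|\bm P\bm e\|_2>\mathfrak z_\delta)
\le5^r\exp(2\tau^2\theta^2-\theta\mathfrak z_\delta)
\le5^r\exp(-x)=\delta/2 .
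\]

The rest is deterministic. The least-norm solution of
Eq.~\eqref{eq:normal} is orthogonal to $\ker\bm\Phi$. On the columns of
$\bm V_r$, the matrix of that equation is diagonal with entries
$s_i^2+\lambda s_i^{-2}$. Thus
$\widehat{\bm c}_\lambda=\bm A_\lambda\widehat{\bm y}$, where
\[
\bm A_\lambda
=\bm V_r\operatorname{diag}\Big(\frac{s_i^3}{s_i^4+\lambda}\Big)\bm U_r^\top
=\bm A_\lambda\bm P,\qquad
\|\bm A_\lambda\|_2=\rho_{N,\lambda},\qquad
\bm I-\bm A_\lambda\bm\Phi=\bm R_\lambda .
\]
With $\bm d=\E\widehat{\bm y}-\bm\Phi\bm c_N$, it follows that
\[
\widehat{\bm c}_\lambda-\bm c_N
=\bm A_\lambda(\bm P\bm e+\bm d)-\bm R_\lambda\bm c_N .
\]
The entries of $\bm d$ are
\[
d_l=(b_l-m_{1,l})+I_l(\gamma-\gamma_N)
+\big(I_l(\gamma_N)-(\bm\Phi\bm c_N)_l\big).
\]
The c\`adl\`ag path $v$ is bounded, and Cauchy--Schwarz bounds the middle
term in absolute value by $\|v\|_{L^2}\eta_N$. Hence
$\|\bm d\|_2\le\sqrt\ell\,r_{N,h}$. Finally,
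$\|\bm\phi^\top\bm c\|_{L^2}=\|\bm G_N^{1/2}\bm c\|_2
\le\sqrt{g_N^+}\,\|\bm c\|_2$ for every $\bm c$, so the triangle inequality
gives
\[
\|\widehat\gamma_\lambda-\gamma\|_{L^2}
\le\eta_N+\sqrt{g_N^+}\,\rho_{N,\lambda}
\big(\|\bm P\bm e\|_2+\sqrt\ell\,r_{N,h}\big)+\mathcal B_{N,\lambda}
\]
for every outcome and every $\lambda>0$. Eq.~\eqref{eq:recovery} therefore
holds on the event $\{\|\bm P\bm e\|_2\le\mathfrak z_\delta\}$, which does
not depend on $\lambda$.
\end{proof}

\end{document}
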